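# Multivariate Dominance Constraints with Risk and Correlation Aversion Are Undecidable in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armbruster and Luedtke gave a linear programming formulation for the constraint that a random vector be preferred to a benchmark under every nondecreasing concave utility. This constraint can be very restrictive. A natural relaxation considers only utilities that are also submodular, that is, correlation-averse. The resulting relation lies between theirs and positive linear dominance, and both of these are decidable for finite rational data. We prove that the intermediate relation is undecidable in every dimension d ≥ 4, even for one fixed benchmark and a fixed number of equally likely scenarios. The feasible set for this benchmark is convex, but it has no finite linear, semidefinite or polynomial formulation, with or without binary variables. These results concern exact dominance. In fixed dimension, the largest violation over 1-Lipschitz utilities can be approximated by linear programming.

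**Keywords:** Stochastic dominance, correlation aversion, stochastic programming, undecidability

## 1 Introduction

Stochastic dominance constraints, introduced by Dentcheva and Ruszczyński (2003), let a modeler express risk preferences without committing to one utility function. The random outcome **W** of a decision is compared with a benchmark **Y** by requiring

$$\mathbb E[u(\mathbf W)]\ge \mathbb E[u(\mathbf Y)]\qquad\text{for all }u\in\mathcal U. \tag{1}$$

For vector outcomes, the choice of the class $\mathcal U$ determines both the meaning of the constraint and the difficulty of enforcing it.

Armbruster and Luedtke (2011) take all nondecreasing concave functions. They use a theorem of Strassen (1965) to obtain a compact linear program (LP) when the supports are finite. They also warn that so large a class may leave very few feasible decisions. Positive linear dominance (Dentcheva and Ruszczyński, 2009) is less restrictive, but it accounts only for decision-makers who aggregate their objectives linearly. The algorithm of Homem-de-Mello and Mehrotra (2009) for that relation solves nonconvex subproblems. Light (2026) studies other relaxations that are designed to be tractable.

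Utility theory suggests a class between these two. A decision-maker is *correlation-averse* if an even lottery between outcomes $a$ and $b$ is at least as good as one between their componentwise minimum and maximum (Richard, 1975; Epstein and Tanny, 1980). Equivalently, the utility is submodular. In radiation treatment planning, such a planner would rather not underdose the tumor and overdose an organ in the same scenario. Concavity and submodularity also correspond to two standard principles for comparing multidimensional inequality (Kolm, 1977; Atkinson and Bourguignon, 1982; Tsui, 1999).

Each property alone is well understood. Concavity leads to the LP just mentioned. Submodularity leads to an LP on the product grid spanned by the outcomes (Meyer and Strulovici, 2015), whose size is polynomial when the dimension is fixed. Müller and Scarsini (2012) give a description by transfers when submodularity is combined with concavity in each coordinate separately. One might therefore expect that joint concavity and submodularity together require only a larger LP.

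Our main contribution is to show that, with four or more objectives, no algorithm decides the combined relation. This holds for a single benchmark with finitely many equally likely rational outcomes. It follows that the feasible set has no finite formulation of any of the usual kinds, however large. It also follows that finite sequences of elementary transfers do not generate the relation. We are not aware of an earlier undecidability result for a dominance relation defined by shape restrictions on utilities. As a complement, we give an LP that measures the violation of (1) to a prescribed accuracy.

The proof uses several known ideas. We encode two counters in one number following Minsky (1967). Our zero test, in which a guess can be challenged, is a standard device for games on counter systems (see Abdulla et al., 2008). Infinite chains of averaging inequalities are familiar from separate convexity (Aumann and Hart, 1986; Tartar, 1993). Bhaskar and Kumar (2018) observed that submodularity places no restriction on values along an antichain, and we use a continuous version of this freedom. The new step is to make a single inequality between finitely many utility values enforce a recursion at infinitely many scales.

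In §2 we state the results. In §3 we represent systems of conditions on univariate convex functions by one function of four variables, and in §4 we build a system that simulates a two-counter machine. §5 gives the approximating LP, and §6 concludes.

## 2 Preliminaries

### 2.1 Three second-order dominance relations

A function $u$ is *submodular* if $u(a)+u(b)\ge u(a\wedge b)+u(a\vee b)$ for all $a,b$, and *supermodular* if $-u$ is submodular. A smooth function on a box is supermodular exactly when its mixed second derivatives are nonnegative.

Let $\mathcal U^{\rm ca}$ be the set of nondecreasing, concave and submodular functions $u:\mathbb R^d\to\mathbb R$. We write $\mathbf W\succeq_2^{\rm ca}\mathbf Y$ if (1) holds for this class. The relation $\succeq_2$ uses all nondecreasing concave functions. The relation $\succeq_2^{\rm lin}$ uses the functions $\varphi(v\cdot w)$ with $v\ge0$ and $\varphi$ nondecreasing and concave. These last functions are submodular, so

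$$\mathbf W\succeq_2\mathbf Y\ \Longrightarrow\ \mathbf W\succeq_2^{\rm ca}\mathbf Y\ \Longrightarrow\ \mathbf W\succeq_2^{\rm lin}\mathbf Y .$$

For finite rational data, the first relation is decided by an LP. The third is decidable too, since it is a first-order statement about finitely many real numbers (Tarski, 1951).

### 2.2 Problem definition and main results

We take **W** and **Y** to have $N$ equally likely outcomes each, with repetitions allowed. The outcomes $w^1,\dots,w^N$ of **W** are the decision variables. The feasible set

$$\mathcal P(\mathbf Y):=\{(w^1,\dots,w^N)\in\mathbb R^{Nd}:\mathbf W\succeq_2^{\rm ca}\mathbf Y\}$$

is closed and convex.

**Theorem 1.** *For every $d\ge4$ there are an integer $N$ and a benchmark $\mathbf Y$ with $N$ equally likely outcomes in $\mathbb Q^d$ such that membership of rational points in $\mathcal P(\mathbf Y)$ is undecidable. This remains true for inputs with $\mathbb E[\mathbf W]=\mathbb E[\mathbf Y]$. The rational points outside $\mathcal P(\mathbf Y)$ form a complete recursively enumerable set.*

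The next two statements refer to the benchmark constructed in the proof.

**Corollary 2.** *The set $\mathcal P(\mathbf Y)$ is not semialgebraic. Hence it is not the projection of any finite system of polynomial or linear matrix inequalities, with real coefficients, in continuous and binary variables. It also has no rational mixed-integer linear formulation with general integer variables.*

An *elementary transfer* is a signed measure of one of the forms

$$\delta_b-\delta_a\ \ (a\le b),\qquad \delta_{\theta a+(1-\theta)b}-\theta\delta_a-(1-\theta)\delta_b\ \ (0\le\theta\le1),\qquad \delta_a+\delta_b-\delta_{a\wedge b}-\delta_{a\vee b},$$

where $\delta_a$ is the unit mass at $a$. These express the three defining properties of $\mathcal U^{\rm ca}$.

**Corollary 3.** *There is a $\mathbf W$ with $N$ equally likely rational outcomes such that $\mathbf W\succeq_2^{\rm ca}\mathbf Y$, but the law of $\mathbf W$ minus the law of $\mathbf Y$ is not a finite nonnegative combination of elementary transfers.*

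**Notation and conventions.** For a compact box $B$, let $\mathcal K(B)$ be the set of Lipschitz, convex and supermodular functions on $B$. Lipschitz constants refer to the $\ell_1$ norm, and smooth means $C^\infty$. The oscillation of a function is its maximum minus its minimum. The following routine fact is proved in Appendix A.

**Lemma 4.** *A nondecreasing, concave, submodular and Lipschitz function on $B$ extends to a member of $\mathcal U^{\rm ca}$ with the same Lipschitz constant. If $\mathbf W$ and $\mathbf Y$ take values in $B$ and have equal means, then $\mathbf W\succeq_2^{\rm ca}\mathbf Y$ if and only if $\mathbb E[F(\mathbf W)]\le\mathbb E[F(\mathbf Y)]$ for all $F\in\mathcal K(B)$.*

## 3 A representation in four dimensions

### 3.1 Square and chord conditions

A *system* consists of a finite, linearly ordered set of *names* and a finite list of *conditions*. A *family* $f$ assigns a continuous convex function $f_v:[0,1]\to\mathbb R$ to each name $v$. Each condition $(a;b,c)$ has a *head* $a$, *tails* $b$ and $c$, and a *slack function*. There are two kinds.

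- A **square** condition has slack
$$s(x)=f_b(x)+f_c(x)-2f_a(x),\qquad x\in[0,1].$$
Its head must lie between its tails in the order.
- A **chord** condition has a rational weight $\theta\in(0,1)$, equal to $1/2$ unless stated otherwise. Its slack is
$$s(y,z)=\theta f_b(y)+(1-\theta)f_c(z)-f_a(\theta y+(1-\theta)z),\qquad (y,z)\in[0,1]^2 .$$

Each condition also specifies finitely many rational arguments, its *anchors*, at which the slack is supposed to be minimal. The *error* of a family is

$$\eta(f):=\sum_{\text{conditions}}\ \sum_{\text{anchors }\zeta}\big(s(\zeta)-\min s\big)\ \ge 0 .$$

The error is unchanged if we add a separate constant to each $f_v$, or the same linear function to all of them.

We call $f$ an *ordered solution* if $\eta(f)=0$, every $f_v$ is smooth, and $f_a'\le f_b'$ on $[0,1]$ whenever $a$ precedes $b$.

The error depends on infinitely many function values. The next theorem bounds it by finitely many values of one function on $\mathbb R^4$, without losing any ordered solution.

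**Theorem 5.** *For every system there are a box $B=[0,1]\times\Omega\subset\mathbb R^4$, rational points $\tau_v\in\Omega$, and a functional $R$ with the following properties. The functional is a finite rational combination of evaluations at rational points of $B$, and it vanishes on affine functions.*

1. *If $F\in\mathcal K(B)$, the family $f_v=F(\cdot,\tau_v)$ satisfies $\eta(f)\le R(F)$.*
2. *If $f$ is an ordered solution, there are $F_\varepsilon\in\mathcal K(B)$ such that $R(F_\varepsilon)\to0$ as $\varepsilon\downarrow0$, and $F_\varepsilon(x,\tau_v)-f_v(x)-\varepsilon x^2$ is constant in $x$ for every $v$.*

### 3.2 The functional R

Suppose there are $m$ conditions and $k$ names. We write points as $(x,\tau)$, where $\tau=(p,t)$ and $p=(p_1,p_2)$. Set

$$\Omega=[0,3m+2]\times[-3m-2,0]\times[0,k+1],\qquad p^0=(0,-3m-2).$$

Give the names the heights $t_v=2,\dots,k+1$ in their order, and put $\tau_v=(p^0,t_v)$.

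Condition $i$, say $(a;b,c)$, occupies the square $Q_i=(3i,-3i)+[0,1]^2$. We mark some points of $Q_i$, called *ports*, and label them with names. In coordinates local to $Q_i$, the ports are as follows.

- For a square condition, with $b$ preceding $c$, the corner $(0,0)$ has label $b$ and $(1,1)$ has label $c$. The other two corners have label $a$.
- For a chord condition, $(1,0)$ has label $b$, $(0,1)$ has label $c$, and $(\theta,1-\theta)$ has label $a$.

Let $\sigma_i$ be the slack obtained by using the slices $F(\cdot,p,0)$ at the ports $p$ in place of the functions named by their labels. In a square condition, each of the two corners labeled $a$ is used once.

Put $\Delta(\tau)=F(1,\tau)-F(0,\tau)$. For a port $p$ with label $v$, define

$$\lambda_p=2\Delta(p,t_v)-\Delta(p,0)-\Delta(p^0,t_v).$$

Finally, let

$$R(F)=\sum_{i=1}^m\ \sum_{\text{anchors }\zeta\text{ of }i}\Big(\sigma_i(\zeta)+\sum_{\text{ports }p\text{ of }i}\lambda_p\Big).$$

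Every term vanishes when $F$ is affine.

*Proof of Theorem 5, part 1.* We have $\sigma_i\ge0$, by supermodularity for a square condition and by convexity for a chord condition.

If $\tau\le\tau'$, supermodularity makes $F(\cdot,\tau')-F(\cdot,\tau)$ nondecreasing, so its oscillation is $\Delta(\tau')-\Delta(\tau)$. The point $(p,t_v)$ lies above both $(p,0)$ and $\tau_v$. Hence $F(\cdot,p,0)-f_v$ has oscillation at most $\lambda_p$.

The slack $s_i$ of the family $f$ therefore differs from $\sigma_i$ by a function of oscillation at most $\sum_p\lambda_p$. Thus $s_i(\zeta)-\min s_i\le\sigma_i(\zeta)+\sum_p\lambda_p$, and summing proves the claim. □

### 3.3 Embedding an ordered solution

*Proof of Theorem 5, part 2.* Fix an ordered solution $f$ and $0<\varepsilon\le1/2$. We represent each condition separately, join the pieces, and then restore convexity and supermodularity between them.

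**Step 1: one condition.** We construct smooth, convex, supermodular functions $G_i(x,p)$ on $[0,1]\times\mathbb R^2$ with two properties as $\varepsilon\downarrow0$:

(a) the slack computed from $G_i$ at the ports tends to zero at every anchor;

(b) at a port $p$ with label $v$, $\int_0^1|\partial_xG_i(x,p)-f_v'(x)|\,dx\to0$.

We use local coordinates. Let $s$ be the slack of $f$ in condition $i$, and let $\mu=\min s$.

For a square condition, take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $\chi_j=\chi(p_j)$, and set

$$G_i=f_b+(\chi_1+\chi_2)(f_a-f_b)+\chi_1\chi_2\,(s-\mu)+\varepsilon x^2+K(p_1^2+p_2^2).$$

The first three terms form a convex combination of $f_b$, $f_a$ and $f_c-\mu$. Hence $\partial_x^2G_i\ge2\varepsilon$, and $G_i$ is convex when $K$ is large. Its mixed derivatives are nonnegative because $s\ge\mu$ and $f_b'\le f_a'\le f_c'$. Its slack at the ports is exactly $s-\mu$, so (a) and (b) hold.

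For a chord condition, let $J$ bound all the $|f_v'|$, and put $f_v^*(\pi)=\max_{x\in[0,1]}\{\pi x-f_v(x)\}$. Evaluating $s\ge\mu$ at the maximizers for $f_b^*$ and $f_c^*$ gives

$$f_a^*(\pi)-\mu\ \ge\ \theta f_b^*(\pi)+(1-\theta)f_c^*(\pi).$$

Let $\ell(\pi,r)$ take the values $f_c^*(\pi)$, $f_a^*(\pi)-\mu$ and $f_b^*(\pi)$ at $r=0,\theta,1$, and be affine in $r$ on each side of $\theta$. By the last inequality it is concave in $r$. Therefore

$$A(x,r)=\max_{|\pi|\le J}\{\pi x-\ell(\pi,r)\}$$

is convex and Lipschitz on $\mathbb R^2$. For $x\in[0,1]$, its slices at $r=0,\theta,1$ are $f_c$, $f_a+\mu$ and $f_b$.

Let $A_\varepsilon$ be its mollification at scale $\varepsilon$. This function is convex and has bounded second derivatives. Set

$$G_i=A_\varepsilon(x,p_1)+\big(\varepsilon x+K(p_1+p_2-1)\big)^2 .$$

Then $G_i$ is convex, and it is supermodular when $K$ is large. At the ports, the last term equals $\varepsilon^2x^2$. Uniform convergence of $A_\varepsilon$ gives (a). Along each of the three slices, convexity gives convergence of the $x$-derivatives on $(0,1)$. These derivatives are bounded by $J$, so (b) follows.

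**Step 2: joining the conditions.** Return to global coordinates. Let $Q_i^+$ be the open square obtained by enlarging $Q_i$ by $1/2$ on each side, and let $U_i=Q_i^+\times[0,1)$. Let $M$ bound all the $|\partial_xG_i|$ and $|f_v'|$ on $B$.

Choose a smooth nondecreasing $\kappa$ that equals $-1$ on $(-\infty,-1]$ and $0$ on $[-1/2,\infty)$. Define

$$H_i(x,p)=\partial_xG_i(x,p)+(2M+1)\big(\kappa(p_1-3i)+\kappa(p_2+3i)\big).$$

This function is nondecreasing in all its variables. It equals $\partial_xG_i$ on $Q_i^+$. It is at most $-M-1$ at $p^0$ and on every $Q_j^+$ with $j\ne i$.

Because the solution is ordered, there is also a smooth $H_0(x,t)$, nondecreasing in both variables, with

$$H_0=-M-1\ \text{ for }t\le1,\qquad H_0(x,t_v)=f_v'(x).$$

To obtain it, interpolate between consecutive heights using $\chi$.

Let $\xi_0,\dots,\xi_m$ be independent, with a smooth symmetric density supported in $[-\varepsilon,\varepsilon]$, and set

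$$H(x,\tau)=\mathbb E\Big[\max_{0\le j\le m}(H_j+\xi_j)\Big].$$

Then $H$ is smooth, nondecreasing in all variables, and within $\varepsilon$ of $\max_jH_j$. It equals $H_j$ wherever $H_j$ exceeds all the others by at least $1$. In particular, $H=\partial_xG_i$ on $[0,1]\times U_i$, and $H(x,\tau_v)=f_v'(x)$.

Choose a smooth $\omega(p)$ that agrees with $G_i(0,p)$ on each $Q_i^+$, and let

$$F^0(x,\tau)=\omega(p)+\int_0^xH(y,\tau)\,dy .$$

Thus $F^0=G_i$ on $[0,1]\times U_i$. Throughout $B$, every second derivative of $F^0$ that involves $x$ is nonnegative.

**Step 3: a correction depending only on $\tau$.** Let $\Omega'=\Omega\setminus\bigcup_iU_i$, a compact set. We claim that through each $\tau=(p,t)\in\Omega'$ there is a plane with nonnegative normal that misses all the sets $Q_i\times\{0\}$.

Note that $0\le p_1+p_2\le2$ on every $Q_i$. If $t\ge1$, use the normal $(1,1,c)$ with $c$ large. If $t<1$, then $p$ lies in no $Q_i$, and there are three cases.

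- If $p_1$ is in none of the intervals $[3i,3i+1]$, use $(1,0,0)$.
- If $p_2$ is in none of the intervals $[-3j,-3j+1]$, use $(0,1,0)$.
- Otherwise $p\in[3i,3i+1]\times[-3j,-3j+1]$ with $i\ne j$. Then $p_1+p_2\notin[0,2]$, and we use $(1,1,0)$.

Missing a compact set is an open condition. We can therefore find three such planes through $\tau$ whose normals are strictly positive and linearly independent.

For each plane $\{\tau':\nu\cdot\tau'=\beta\}$, take the function $\varphi(\nu\cdot\tau'-\beta)$, where $\varphi$ is smooth and convex and $\varphi''(0)>0$. Choose the support of $\varphi''$ so small that this function is affine on each $Q_i\times\{0\}$. Near $\tau$, the sum of the three functions has a positive definite Hessian with positive entries.

By compactness, a finite sum $\Phi$ of such functions has this property throughout $\Omega'$. Moreover, $\Phi\in\mathcal K(\Omega)$, and $\Phi$ is affine on each $Q_i\times\{0\}$. Define

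$$F_\varepsilon=F^0+\varepsilon x^2+K'\Phi(\tau).$$

On $[0,1]\times U_i$, each summand has a positive semidefinite Hessian with nonnegative entries. On $[0,1]\times\Omega'$, we have $\partial_x^2F_\varepsilon\ge2\varepsilon$, and the derivatives $\partial_x\partial_{\tau_j}F_\varepsilon$ are nonnegative, bounded and independent of $K'$. The entries and the least eigenvalue of the remaining $3\times3$ block tend to infinity with $K'$, uniformly on this set. Taking a Schur complement shows that $F_\varepsilon\in\mathcal K(B)$ for large $K'$.

The slices at $\tau_v$ have the required form. The term $K'\Phi$ affects neither $\sigma_i$ nor $\lambda_p$. Property (a) gives $\sigma_i(\zeta)\to0$ at every anchor. At a port $p$ of condition $i$ with label $v$, the function $H(\cdot,p,t_v)$ is within $\varepsilon$ of $\max\{\partial_xG_i(\cdot,p),f_v'\}$. Hence

$$0\le\lambda_p\le2\varepsilon+\int_0^1|\partial_xG_i(x,p)-f_v'(x)|\,dx,$$

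which tends to zero by (b). Therefore $R(F_\varepsilon)\to0$. □

## 4 A system that simulates a two-counter machine

### 4.1 A game on an interval

A two-counter machine has finitely many instructions, each of one of three forms:

- increment a counter and go to instruction $j$;
- go to $j$ if a counter is zero, and otherwise decrement it and go to $j'$;
- halt.

We use the following consequence of Minsky (1967, §14.1). There is a machine for which the set of $n$ such that it halts, when started with counters $(n,0)$, is a complete recursively enumerable set. Fix such a machine, and put

$$\delta=\tfrac1{16},\qquad\rho_1=\tfrac32,\qquad\rho_2=\tfrac43,\qquad x_n=\delta\rho_1^{-n}.$$

A *game* has finitely many *states*, including a state acc. A *position* is a pair $(v,x)$ with $v$ a state and $x\in(0,1]$. A *move* $(\rho,v')$ leads from $(v,x)$ to $(v',\rho x)$. Each state has finitely many *options*, each consisting of two moves, possibly equal. The state acc has no options.

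Call a set of positions *stable* if each of its members, other than $(\mathrm{acc},\delta)$, has an option whose two moves both lead to members of the set.

**Lemma 6.** *There is a game with a state $v_0$, whose moves all have $\rho\in\{\rho_1^{\pm1},\rho_2^{\pm1}\}$, such that for every $n\ge0$:*

1. *if the machine does not halt on $n$, then $(v_0,x_n)$ belongs to a stable set whose positions all have $x\le\delta$;*
2. *if the machine halts on $n$, then $(v_0,x_n)$ belongs to no stable set.*

*Proof.* We first allow $\rho=1$, and we identify a single move with the option that contains it twice. Introduce states $T_1,T_2,T$. The options of $T_k$ are $(1,\mathrm{acc})$ and $(\rho_k,T_k)$. The options of $T$ are $(1,T_1)$ and $(\rho_2,T)$.

Since positions have $x\le1$, a move with $\rho>1$ cannot be repeated forever. Thus $(T_k,x)$ lies in a stable set exactly when $x=\delta\rho_k^{-j}$ for some integer $j\ge0$. Likewise, $(T,x)$ lies in a stable set exactly when $x=\delta\rho_1^{-n_1}\rho_2^{-n_2}$ with integers $n_1,n_2\ge0$. In both cases, the stable set can be chosen with all its positions at $x\le\delta$.

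Add one state for each instruction, with $v_0$ the initial one. Encode the counters $(n_1,n_2)$ by $x=\delta\rho_1^{-n_1}\rho_2^{-n_2}$. The ratios $\rho_1,\rho_2$ are multiplicatively independent, so $x$ determines the exponents.

An instruction that increments counter $k$ has the single option $(\rho_k^{-1},j)$. The halting instruction has no options. An instruction that tests counter $k$ has the two options

$$\{(1,T_{3-k}),\,(1,j)\}\qquad\text{and}\qquad\{(\rho_k,T),\,(\rho_k,j')\}.$$

The first can be used in a stable set only when $n_k=0$, and the second only when $n_k>0$.

If the run is infinite, its positions, together with the auxiliary positions described above, form a stable set with $x\le\delta$. Conversely, a stable set containing $(v_0,x_n)$ contains every position of the run, by induction. It cannot contain a halting position.

Finally, replace each move $(1,v)$ by $(\rho_1^{-1},\bar v)$, where $\bar v$ is a new state with the single option $(\rho_1,v)$. Both conclusions are preserved. □

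### 4.2 The system

We give each name a *reference function* $q_v$. Two names $O$ and $L$ have linear references, and a name $E$ has a shifted quadratic one:

$$q_O=0,\qquad q_L=2x,\qquad q_E=\tfrac12x^2+x.$$

Every other name has $q_v=\gamma_vx^2$, and we call $\gamma_v$ its *curvature*. These other names are of two types. The *auxiliary* name $D_\gamma$ has curvature $\gamma$. The *main* names are:

- each state $v$, with a rational curvature $\gamma_v\in[0.3,0.31]$;
- two names $o^+,o^-$ for each option $o$ of a state $v$, one for each of its moves, with curvatures $\gamma_v\pm\beta_o$, where $\beta_o\in(0,0.001]$ is rational;
- each move $e=(\rho,v')$ that occurs in the game, with curvature $\gamma_e=\rho\gamma_{v'}$.

Equal moves share a name, whereas options of different states have different names. We include $D_\gamma$ for each $\gamma$ that occurs below.

The *main conditions* have the origin as their only anchor.

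- **(M1)** For each option $o$ of a state $v$, the square $(v;o^+,o^-)$.
- **(M2)** For each name $o^\pm$ and its move $e$, the square $(o^\pm;e,D_\gamma)$ with $\gamma=2\gamma_{o^\pm}-\gamma_e$.
- **(M3)** For each move $e=(\rho,v')$, the chord $(e;v',D_\gamma)$ with $\gamma=\rho\gamma_{v'}/(2-\rho)$.

The remaining conditions are these.

- **(A1)** The chords $(O;O,O)$ and $(L;L,L)$, with anchor $(0,1)$.
- **(A2)** The squares $(D_{\gamma/2};O,D_\gamma)$ for $\gamma=1,\frac12,\frac14$, with anchors $0,1$.
- **(A3)** The chord $(D_1;D_{1/2},L)$, with anchors $(0,0),(1,0)$.
- **(A4)** The square $(E;D_1,L)$ with anchors $0,1$, and the chord $(D_1;E,O)$ with anchors $(0,1),(1,1)$.
- **(A5)** The square $(D_{\gamma_{\rm acc}/2};O,\mathrm{acc})$, with anchors $0,\delta$.
- **(A6)** For each $D_\gamma$ in (M2), (M3) or (A5), the chord $(D_\gamma;D_{1/8},L)$ with weight $\theta=1/(8\gamma)$ and anchor $(0,0)$.

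The stated ranges ensure that $1/8<\gamma<1$ in (A6), and that all main curvatures lie in $(0,1)$.

The curvature of a main name is a linear form in the free parameters $\gamma_v,\beta_o$. This form differs from the expression for the curvature of every other name. For (M3), this holds because $\rho/(2-\rho)\in\{\frac12,\frac35,2,3\}$. We may therefore fix the parameters so that no main name shares its curvature with another name.

Order the names by putting $O$ first, then the main and auxiliary names by increasing curvature, then $E$, and then $L$. The derivatives $q_v'$ respect this order on $[0,1]$, and the head of each square lies between its tails.

The reference slack is identically zero in every square and in (A1). In the other chords it is

$$\begin{aligned}
\text{(M3)}:&\quad \gamma_{v'}\,\frac{((2-\rho)y-\rho z)^2}{4(2-\rho)}, &
\text{(A3)}:&\quad z\Big(1-\frac y2-\frac z4\Big),\\
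\text{(A4)}:&\quad \frac{y(1-z)}2-\frac{z^2}4, &
\text{(A6)}:&\quad (1-\theta)z\Big(2-\frac y4-\gamma(1-\theta)z\Big).
\end{aligned}$$

Its minimizers are the points $(y,z)=(\rho x,(2-\rho)x)$ in (M3), the edge $z=1$ in (A4), and the edge $z=0$ in (A3) and (A6). Thus $q$ is an ordered solution.

For $x\in(0,\delta]$, put $\xi=\gamma_{v_0}x^2/2$, so that $0<\xi<x$. Define

$$\Lambda_x(f)=f_{v_0}(x)-f_{v_0}(0)+f_O(1-x+\xi)-f_O(1)+f_L(1-\xi)-f_L(1). \tag{2}$$

This functional is unchanged by adding separate constants or a common linear function to the $f_v$. Also, $\Lambda_x(q)=0$.

### 4.3 The nonhalting case

**Lemma 7.** *There is a positive integer $C$ such that $\Lambda_{x_n}(f)\le C\eta(f)$ for every family $f$ and every $n$ on which the machine does not halt.*

*Proof.* Write $\eta=\eta(f)$. Below, $\mathcal O(\eta)$ denotes a quantity whose absolute value is at most $\eta$ times a constant that depends only on the system.

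By the invariances of $\eta$ and $\Lambda_x$, we may assume that $f_v(0)=0$ for all $v$ and that $f_O(1)=0$. Put

$$h_v=f_v-f_{D_1}(1)\,q_v .$$

Then $h_v(0)=0$ for all $v$, and $h_O(1)=h_{D_1}(1)=0$.

Let $s_h$ be the slack of a condition computed with $h$. Suppose that $\zeta_0$ is an anchor and that $\zeta$ minimizes the reference slack. The reference slack takes the same value at these two points, so

$$s_h(\zeta)\ge s_h(\zeta_0)-\eta. \tag{3}$$

If $\zeta$ is also an anchor, the two slacks differ by at most $\eta$. If $\zeta_0$ is the origin, then $s_h(\zeta_0)=0$.

*The linear names.* By (A1), the convex functions $f_O$ and $f_L$ lie within $\eta$ of their secants over $[0,1]$ at the midpoint. They therefore lie within $2\eta$ of them everywhere. Thus

$$h_O=\mathcal O(\eta),\qquad h_L(y)=y\,h_L(1)+\mathcal O(\eta).$$

*The parabola.* Write $g=h_{D_1}$. Applying (3) to (A2) with $\gamma=1$ and to (A3) gives

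$$g(y/2)\le\tfrac14g(y)+\mathcal O(\eta),\qquad y\in[0,1]. \tag{4}$$

At $y=1$ only anchors are used, so equality holds up to $\mathcal O(\eta)$. Hence $g(1/2)=\mathcal O(\eta)$.

In the chord of (A4), we now have $s_h(0,1)=-g(1/2)=\mathcal O(\eta)$. The two conditions in (A4) then give

$$g\big((1+y)/2\big)\le\tfrac14g(y)+\tfrac14h_L(y)+\mathcal O(\eta),\qquad y\in[0,1]. \tag{5}$$

Again equality holds up to $\mathcal O(\eta)$ at $y=1$. This shows that $h_L(1)=\mathcal O(\eta)$, so $h_L=\mathcal O(\eta)$.

The left sides of (4) and (5) together cover all of $[0,1]$. Thus $\max g\le\frac14\max g+\mathcal O(\eta)$, and so $g\le\mathcal O(\eta)$.

*The other auxiliary names.* By (A2), the same upper bound holds for $h_{D_{1/2}}$, $h_{D_{1/4}}$ and $h_{D_{1/8}}$. By (A6),

$$h_{D_\gamma}(\theta y)\le\theta h_{D_{1/8}}(y)+\eta ,\qquad y\in[0,1].$$

Since $\theta>1/8$, every auxiliary name satisfies

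$$h_{D_\gamma}(x)\le\mathcal O(\eta),\qquad 0\le x\le1/8. \tag{6}$$

The two anchors of (A5) now give $h_{\rm acc}(\delta)\le2h_{D_{\gamma_{\rm acc}/2}}(\delta)+\mathcal O(\eta)\le\mathcal O(\eta)$.

*The game.* Let $x\le\delta$. For every ratio $\rho$ in the game, $\rho x\le1$ and $(2-\rho)x\le1/8$. Applying (3) and (6) to the main conditions yields

$$\begin{aligned}
h_v(x)&\le\tfrac12h_{o^+}(x)+\tfrac12h_{o^-}(x)+\mathcal O(\eta),\\
h_{o^\pm}(x)&\le\tfrac12h_e(x)+\mathcal O(\eta),\\
h_e(x)&\le\tfrac12h_{v'}(\rho x)+\mathcal O(\eta).
\end{aligned}$$

Let $S$ be the supremum of $h_v(x)$ over the stable set in Lemma 6, part 1. It is finite, since the $h_v$ are continuous. Every member other than $(\mathrm{acc},\delta)$ has an option leading back into the set, so its value is at most $S/4+\mathcal O(\eta)$. The value at $(\mathrm{acc},\delta)$ is at most $\mathcal O(\eta)$. It follows that $S\le\mathcal O(\eta)$, with a constant independent of $n$.

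Finally, $\Lambda_{x_n}(f)=\Lambda_{x_n}(h)=h_{v_0}(x_n)+\mathcal O(\eta)\le\mathcal O(\eta)$. □

### 4.4 The halting case

**Lemma 8.** *If the machine halts on $n$, there is an ordered solution $f$ with $\Lambda_{x_n}(f)>0$.*

*Proof.* Let $\epsilon_0>0$ be the smallest distance from the curvature of a main name to zero or to the curvature of another name. Let $\mathcal S$ be the set of families $f=q+h$ with the following properties:

- $h_v=0$ unless $v$ is a main name;
- each $h_v$ is smooth, nonnegative and zero near $0$, and $|h_v''|<\epsilon_0$;
- $h_{\rm acc}(\delta)=0$;
- every main condition has nonnegative slack.

The set $\mathcal S$ is convex and contains $q$.

Every member of $\mathcal S$ is an ordered solution. Indeed, the bound on $h_v''$ and the equality $h_v'(0)=0$ preserve convexity and the order of the derivatives. Each main condition has slack zero at its anchor. The slack in (A5) is $h_{\rm acc}$, which is nonnegative and vanishes at both anchors. No other condition involves a main name.

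For a main name $v$ and $x\in(0,1]$, call $(v,x)$ *pinned* if $h_v(x)=0$ for every member of $\mathcal S$. Say that an argument of a condition lies *over* $x$ if it evaluates the head at $x$. In a main condition, the reference slack is nonnegative and has at most one zero over $x$.

We claim that if $(v,x)\ne(\mathrm{acc},\delta)$ is pinned, then some main condition with head $v$ has a zero of its reference slack over $x$ at which all its main tails are pinned.

Suppose not. For each condition with head $v$ that has such a zero, choose a member of $\mathcal S$ in which some main tail is raised at its argument there. Average these finitely many members and $q$.

The average has $h_v(x)=0$. So its slack over $x$ is the reference slack plus nonnegative contributions from the tails. In every condition with head $v$, this slack is strictly positive at all arguments over $x$. By compactness, it is bounded away from zero over a neighborhood of $x$.

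We may therefore add to $h_v$ a small, smooth, nonnegative bump that is positive at $x$ and supported in that neighborhood. We choose its support to avoid $0$, and also $\delta$ if $v=\mathrm{acc}$. Conditions in which $v$ is a tail only gain slack. The result is in $\mathcal S$, which contradicts the assumption that $(v,x)$ is pinned. This proves the claim.

Apply the claim successively to (M1), (M2) and (M3). If a position $(v,x)\ne(\mathrm{acc},\delta)$ is pinned, then $v$ has an option whose two moves lead to pinned positions. The pinned positions thus form a stable set.

By Lemma 6, part 2, $(v_0,x_n)$ is not pinned. Some $f\in\mathcal S$ therefore has $\Lambda_{x_n}(f)=h_{v_0}(x_n)>0$. □

### 4.5 Proof of the main results

*Proof of Theorem 1.* First let $d=4$. Apply Theorem 5 to the system of §4.2, and take $C$ from Lemma 7. For $F\in\mathcal K(B)$ and $x\in(0,\delta]$, define

$$\Psi_x(F)=C\,R(F)-\Lambda_x\big((F(\cdot,\tau_v))_v\big).$$

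If the machine does not halt on $n$, then Lemma 7 and part 1 of Theorem 5 give $\Psi_{x_n}\ge0$ on $\mathcal K(B)$. If it halts, then Lemma 8 and part 2 of Theorem 5 give $\Psi_{x_n}(F_\varepsilon)<0$ for small $\varepsilon$.

The coefficients of $\Psi_x$ are rational and independent of $x$. By (2), only three of its evaluation points depend on $x$, and all three have negative coefficients. Clear denominators and repeat points according to their multiplicities, without canceling terms. A positive multiple of $\Psi_x$ then takes the form

$$\sum_{i=1}^NF(y^i)-\sum_{j=1}^NF(w^j(x)).$$

Here $N$ and the rational points $y^i$ are independent of $x$. Each $w^j(x)$ is a polynomial in $x$ with rational coefficients.

The two lists have the same length and the same sum, because $\Psi_x$ vanishes on affine functions. Let $\mathbf Y$ and $\mathbf W(x)$ be uniformly distributed on them. By Lemma 4,

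$$\mathbf W(x_n)\succeq_2^{\rm ca}\mathbf Y\quad\Longleftrightarrow\quad\text{the machine does not halt on }n. \tag{7}$$

For $d>4$, append zero coordinates. Restricting a utility to the first four coordinates preserves membership in $\mathcal U^{\rm ca}$, and so does adding unused coordinates. Hence (7) still holds.

This proves undecidability and hardness. Theorem 9 below shows that failure of dominance is recursively enumerable. □

*Proof of Corollary 2.* Suppose $\mathcal P(\mathbf Y)$ were semialgebraic. Then $\{x\in(0,\delta]:\mathbf W(x)\succeq_2^{\rm ca}\mathbf Y\}$ would be a finite union of points and intervals. It would contain $x_n$ for all large $n$ or for no large $n$. By (7), the halting set would be finite or cofinite, a contradiction.

Projections of the stated polynomial and semidefinite systems are semialgebraic, by the Tarski–Seidenberg theorem. A rational mixed-integer linear formulation would make membership of rational points decidable. □

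*Proof of Corollary 3.* A representation by elementary transfers implies dominance. For fixed $k$, the existence of a representation with $k$ transfers is a first-order statement over the reals, so it is decidable. If every dominating $\mathbf W(x_n)$ had a representation, a search over $k$ would enumerate the nonhalting inputs. This is impossible. □

## 5 A linear program for approximate dominance

Rescaling each coordinate preserves dominance, so assume that **W** and **Y** have finite supports in $[0,1]^d$. Define the *violation*

$$V=\sup\{\mathbb E[u(\mathbf Y)]-\mathbb E[u(\mathbf W)]:u\in\mathcal U^{\rm ca}\text{ is 1-Lipschitz}\}.$$

Then $V\ge0$. By Lemma 4, dominance holds exactly when $V=0$.

Let $\Gamma=\{0,1/n,\dots,1\}^d$. For values $(u_z)_{z\in\Gamma}$, let $\hat u$ be their multilinear interpolant on the cells of the grid. Consider the LP

$$\begin{aligned}
V_n=\max\ \ &\mathbb E[\hat u(\mathbf Y)]-\mathbb E[\hat u(\mathbf W)]\\
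\text{s.t. }\ &u_{z'}\le u_z+g_z\cdot(z'-z)&&\forall z,z'\in\Gamma,\\
&u_z+u_{z'}\ge u_{z\wedge z'}+u_{z\vee z'}&&\forall z,z'\in\Gamma,\\
&u_0=0,\quad g_z\in[0,1]^d&&\forall z\in\Gamma.
\end{aligned}$$

**Theorem 9.** *There is a constant $C_d$, depending only on $d$, such that $|V_n-V|\le C_d\,n^{-1/3}$. For fixed $d$ and rational data, $V$ can therefore be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Moreover, dominance fails if and only if $V_n>C_d\,n^{-1/3}$ for some $n$.*

The proof is a smoothing argument and is given in Appendix B.

## 6 Concluding remarks

We have shown that correlation aversion cannot be added to the model of Armbruster and Luedtke (2011) while retaining an exact finite formulation, once there are four or more objectives. The obstruction comes from the interaction of the two shape restrictions. Concavity compares slices of a utility at different arguments, and submodularity compares them at the same argument. Alternating the two comparisons allows repeated rescaling, which is enough to simulate counters.

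Our result has two limitations. First, the benchmark is specially constructed, and we have made no attempt to keep its number of outcomes small. Second, the difficulty lies in distinguishing zero violation from very small positive violation, as Theorem 9 makes clear. A model that uses this class of utilities in general will therefore need a tolerance or a conservative sufficient condition, such as $\succeq_2$.

The cases $d=2$ and $d=3$ remain open. Our construction uses one coordinate for the argument of the functions, two for the conditions, and one to connect occurrences of the same name. We do not know whether the last coordinate can be removed.

## A Proof of Lemma 4

Let $B=\prod_k[a_k,b_k]$, let $u$ have Lipschitz constant $J$, and let $\pi$ be the coordinatewise projection onto $B$. Define

$$\bar u(w)=\max_{z\in B}\Big\{u(z)-J\sum_k(z_k-w_k)^+\Big\}=u(\pi w)-J\sum_k(a_k-w_k)^+ .$$

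The two expressions agree because moving any $z_k$ to $(\pi w)_k$ does not decrease the maximand.

The first expression shows that $\bar u$ is concave, nondecreasing and $J$-Lipschitz. The second shows that it extends $u$. It also shows that $\bar u$ is submodular, since $\pi$ preserves componentwise minima and maxima and the remaining term is separable.

If $F\in\mathcal K(B)$, then $J\sum_kw_k-F(w)$ is nondecreasing for large $J$, so it extends to a member of $\mathcal U^{\rm ca}$. With equal means, (1) for this utility says that $\mathbb E[F(\mathbf W)]\le\mathbb E[F(\mathbf Y)]$. Conversely, the negative of any $u\in\mathcal U^{\rm ca}$ restricts to a member of $\mathcal K(B)$, because a finite concave function on $\mathbb R^d$ is locally Lipschitz. □

## B Proof of Theorem 9

Take a 1-Lipschitz $u\in\mathcal U^{\rm ca}$, normalized so that $u(0)=0$. Its values and supergradients on $\Gamma$ are feasible for the LP, and $|\hat u-u|\le d/n$ on the cube. Hence $V_n\ge V-2d/n$.

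For the reverse bound, take a feasible solution. The function

$$\check u(w)=\min_{z\in\Gamma}\{u_z+g_z\cdot(w-z)\}$$

is concave, nondecreasing and 1-Lipschitz, and it interpolates the grid values. The multilinear interpolant $\hat u$ is therefore nondecreasing and 1-Lipschitz, with $|\hat u-\check u|\le d/n$. It is also submodular, because the grid values are.

Put $r=n^{-1/3}$. Fix a smooth probability density $\varphi$ with compact support in $(0,1)^d$, and define

$$(Tu)(w)=\int u\big((1-r)w+r\xi\big)\varphi(\xi)\,d\xi,\qquad w\in[0,1]^d .$$

This operator preserves monotonicity, concavity, submodularity and the Lipschitz bound. After a change of variables, we can differentiate the density. This shows that the second derivatives of $T(\hat u-\check u)$ are $\mathcal O_d(n^{-1}r^{-2})=\mathcal O_d(r)$.

Since $T\check u$ is concave, for a suitable constant $c_d$ the function

$$\tilde u(w)=(T\hat u)(w)+c_d\,r\sum_k(2w_k-w_k^2)$$

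is concave on the cube. It is also nondecreasing, submodular and $(1+2c_dr)$-Lipschitz, and it lies within $\mathcal O_d(r)$ of $\hat u$.

Divide $\tilde u$ by $1+2c_dr$ and extend it using Lemma 4. Since the LP objective has absolute value at most $d$, we obtain $V\ge V_n-\mathcal O_d(r)$.

This proves the error bound. The LP has $\mathcal O_d(n^{2d})$ constraints, and the remaining assertions follow. □
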